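# Trading Battery Capacity for Delay in Wirelessly-Powered Communication Networks Near Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conventional network with random arrivals has a backlog of order at least $1/\epsilon$ at a fraction $1-\epsilon$ of its capacity. A wirelessly-powered communication network (WPCN) can do better, because it can store spare time as energy. We quantify this gain for multi-hop WPCNs with i.i.d. channels and arrivals, bounded per-slot flows and a nonsingular arrival covariance. Let node $n$ have battery capacity $b_n\epsilon^{-1}\ln(1/\epsilon)$, with $b_n>0$. We prove that every controller, even a non-causal one, has average backlog $\Omega(\epsilon^{I(b)-1})$, where $I(b)$ is an explicit minimum over the bottlenecks of the network. When data fluctuations can be exchanged for energy at a second-order loss, the optimal growth exponent of the backlog is the larger of $1-I(b)$ and the exponent with unlimited batteries. A causal controller that knows the statistics attains it, for any number of bottlenecks and with nearly minimal energy. With finitely many channel states, beams and power levels, no further condition is needed: a linear-algebraic test decides whether the exponent is $1$ or $[1-I(b)]^+$. Controllers that keep the stored energy at most proportional to the backlog remain at $\Omega(1/\epsilon)$.

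## I. Introduction

Wireless energy transfer allows sensors and implants to operate without battery replacement [2]. An energy access point (E-AP) charges the nodes, and the nodes spend this energy to forward data. Since batteries account for much of the size of such devices, a designer needs to know what each unit of battery capacity buys.

The long-term operation of battery-powered WPCNs has been studied through Markov decision processes [3] and Lyapunov optimization [1]. In particular, Movahednasab et al. [1] propose a controller, called EECW, for beamforming, routing, power control and time sharing in a multi-hop WPCN. Its energy gap is $O(1/V)$, its backlog is $O(V)$, and its backlog bound is inversely proportional to the distance from the capacity boundary. Moreover, [4], [5] relate battery size to utility loss in energy-harvesting systems, and [6]–[8] relate delay to excess power at a fixed load.

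Near capacity, the $1/\epsilon$ law is well understood for conventional networks [9]–[11]. Asymptotically optimal policies are known for one bottleneck [12]. For several bottlenecks, [13], [14] relate the optimal cost to Brownian control problems, which generally have no explicit solution. That stored tokens or inventory can replace waiting is classical for a single server [15]–[17].

In this work, we ask how large the batteries of the network in [1] must be to break the $1/\epsilon$ law, and by how much it can be broken. Each bottleneck is described by data prices $\eta$, energy prices $\beta$ and a variance $\sigma^2$. Let
$$I(b)=\min_{\text{bottlenecks}}\frac{2\,\beta\cdot b}{\sigma^2}.$$
Under the exchange condition mentioned in the abstract, which we call convertibility, the minimum average backlog $Q^\star$ satisfies
$$1+Q^\star(\epsilon,b)=\epsilon^{o(1)}\max\left\{1+Q^\star(\epsilon,\infty),\ \epsilon^{I(b)-1}\right\}.\tag{1}$$
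Here $Q^\star(\epsilon,\infty)$ is the optimum with unlimited batteries. In a convertible finite model, the backlog is therefore polynomial in $1/\epsilon$ when $I(b)<1$ and $O(\ln^3(1/\epsilon))$ when $I(b)>1$. Under EECW, it is $\Omega(1/\epsilon)$ for every $V$.

As opposed to [12], [15]–[17], we allow any number of bottlenecks. This matters in a WPCN, where one wide beam can make many nodes critical at once. In contrast to [9]–[14], we resolve the backlog on scales polynomially smaller than $1/\epsilon$, which vanish in a diffusion limit. The controller builds on three known ideas: reversible displacements [18], periodic review [12], and minimizing the growth of a norm to optimize an overflow exponent [19].

Section II presents the model. Section III gives the controller and its performance, and Section IV gives the converse. Section V derives (1) and the battery sizing rule. Section VI contains examples, and Section VII concludes. Proofs are in the appendices.

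*Notation:* $|\cdot|$ is the Euclidean norm, $[x]^+=\max\{x,0\}$, and vector inequalities are entrywise. We write $\ell=\ln(1/\epsilon)$, and $\epsilon^{o(1)}$ is a factor whose logarithm is $o(\ell)$. Positive constants $c,C$ may change between lines. They may depend on the network and on fixed design parameters, but not on $\epsilon$. All statements are for sufficiently small $\epsilon$.

## II. System Model

We use the model of [1], with one multi-antenna E-AP, $N$ battery-powered nodes and several data streams. A stream has a queue at each node, other than its destination, from which the destination is reachable. These nodes include its source.

**Data and Energy Transmission.** Slots have unit length, and the channel states $\omega(t)$ are i.i.d. An action $a$ specifies:

- the division of the slot between energy and data;
- an E-AP power in $[0,P]$ and a beam from a compact set;
- a link power vector from a compact set containing zero;
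- the rates of the streams on each link, whose sum is at most the link rate.

Link rates are continuous in the powers and measurable in $\omega$. The action offers queue $i$ an outflow $\mu_i^{\rm out}$ and an inflow $\mu_i^{\rm in}$. Node $n$ spends energy $\phi_n$ and receives energy $E_n$. All these amounts are bounded. Each link has a positive mean rate under some power vector, and each node receives positive mean energy under some beam.

**Wireless Nodes.** The external arrivals are $(1-\epsilon)A(t)$. The vectors $A(t)$ are bounded, i.i.d. and independent of the channels. They have mean $\lambda$, vanish outside the source queues, and have a nonsingular covariance matrix on these queues. Starting empty, the queues and batteries evolve as
$$U_i(t+1)=[U_i(t)-\mu^{\rm out}_i(t)]^++\mu^{\rm in}_i(t)+(1-\epsilon)A_i(t),\tag{2}$$
$$B_n(t+1)=B_n(t)-\phi_n(t)+E'_n(t),\qquad 0\le E'_n(t)\le E_n(t).$$
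For a fixed vector $b$ with positive entries, the battery constraints are
$$\phi_n(t)\le B_n(t)\le b_n\ell/\epsilon.\tag{3}$$

Let $X=(U,-B)\in\mathbb R^d$. We split vectors as $z=(z_U,z_B)$ and extend $A$ and $\lambda$ by zeros. With $f(\omega,a)=(\mu^{\rm in}-\mu^{\rm out},\phi-E)$, we have
$$X(t+1)-X(t)=(1-\epsilon)A(t)+f(\omega(t),a(t))+r(t),\tag{4}$$
where $r(t)\ge0$ is bounded.

**Network Controller.** The average backlog of a controller is
$$Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\mathbb E\,U_i(t).$$
Let $Q^\star(\epsilon,b)$ be its infimum over causal controllers, and let $Q^\star(\epsilon,\infty)$ be the infimum without the upper limit in (3).

**Capacity and Prices.** An *admissible flow* is a bounded random vector $F=A+f(\omega,a)+r$ with $r\ge0$. Here $(\omega,A)$ has its given law, while $a$ and $r$ may depend on anything. Let $\mathcal F$ be the set of means of admissible flows.

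Each point of $\mathcal F$ is attained by a *rule*, in which $a$ is a randomized function of $\omega$ and $r$ is constant. The attainable pairs of mean $f$ and mean E-AP energy form a compact convex set [20]. Hence $\mathcal F$ is the sum of a compact convex set and $\mathbb R_+^d$.

We assume that $\lambda$ is on the capacity boundary, that is, $0\in\mathcal F$ and $-t\lambda\notin\mathcal F$ for all $t>0$. Among the rules with mean zero, fix one with minimum mean E-AP energy $E^{\rm opt}$. We call it the *reference rule* and denote its flow in slot $t$ by $\xi(t)$. These vectors are i.i.d. with mean zero. Put $\sigma^2(z)=\mathbb E(z\cdot\xi)^2$.

The set of bottleneck prices and the battery exponent are
$$\mathcal Y=\{y=(\eta,\beta):\ y\cdot\lambda=1,\ \ y\cdot v\ge0\ \ \forall v\in\mathcal F\},\qquad I(b)=\min_{y\in\mathcal Y}\frac{2\,\beta\cdot b}{\sigma^2(y)}.$$
The drifts that can be produced with either sign at load $1-\epsilon$ form the symmetric convex set
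$$\mathcal S_\epsilon=\{v:\ \epsilon\lambda+v\in\mathcal F,\ \ \epsilon\lambda-v\in\mathcal F\}.$$
Up to translation, this is a Macbeath region [21]. Define
$$h(z)=\max_{v\in\mathcal S_\epsilon}z\cdot v,\qquad K(\epsilon)=1+\max_{z\ne0,\ z_B=0}\frac{\sigma^2(z)}{|z|\,h(z)}.$$

**Lemma 1.**

1. $\mathcal S_\epsilon$ contains the ball of radius $c_0\epsilon$ about zero, for some constant $c_0>0$, and is bounded uniformly in $\epsilon$.
2. $\mathcal Y$ is a nonempty compact convex subset of $\mathbb R^d_+$. Each $y\in\mathcal Y$ satisfies $h(y)\le\epsilon$, $\sigma(y)>0$ and
$$y\cdot\xi=\eta\cdot A+\min_a y\cdot f(\omega,a)\quad\text{a.s.}\tag{5}$$
3. Every compact subset of $\{p:\ y\cdot p>0\ \forall y\in\mathcal Y\}$ lies in a polytope that is contained in $t\mathcal F$ for all large $t$.

By (5), $I(b)$ does not depend on the choice of reference rule. The next lemma shows that a nearly balanced flow must stay close to $\xi$ in the thin directions of $\mathcal S_\epsilon$. It is used for both the controller and the converse.

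**Lemma 2.** Let $F$ be an admissible flow with the same $(\omega,A)$ as $\xi$. If $\mathbb EF\le\epsilon\lambda+v$ for some $v\in k\mathcal S_\epsilon$, $k>0$, then for all $z$,
$$\mathbb E|z\cdot(F-\xi)|\le2(k+1)h(z).$$

*Proof of Lemmas 1 and 2.* See Appendix A.

We call the network *convertible* if there are a fixed matrix $\Gamma$ and a constant $c>0$ such that, for all small $\epsilon$,
$$c\sqrt\epsilon\,(\xi_U,\Gamma\xi_U)\in\mathcal S_\epsilon\quad\text{a.s.}\tag{6}$$
In words, a data drift of size $x$ in a direction of the noise can be exchanged for energy, either way, at a capacity loss $O(x^2)$. Section V gives sufficient conditions.

## III. The Proposed Control Policy

We now construct the reserve-based controller for WPCNs (RBCW). It has three components:

1. A fast loop moves the fluctuations out of the queues and into the batteries.
2. A slow loop keeps the battery deficits nearly proportional to $b$.
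3. A full recharge restarts the system at long intervals.

If the network is convertible, take $\Gamma$ from (6) and set $\hat K=K(\epsilon)$. For an arbitrary network, we may instead take $\Gamma=0$ and $\hat K=1/\epsilon$. Split the noise as
$$\xi=\rho+(0,\zeta),\qquad \rho=(\xi_U,\Gamma\xi_U),\qquad\zeta=\xi_B-\Gamma\xi_U.$$
Let $I_\Gamma$ be the infimum of $2\beta\cdot b/\mathbb E(\beta\cdot\zeta)^2$ over those $y\in\mathcal Y$ with a positive denominator, with $\inf\emptyset=\infty$. It is positive because $b>0$ and the vectors $\beta\ge0$ are bounded.

Under (6), the bound $h(y)\le\epsilon$ gives $|y\cdot\rho|\le C\sqrt\epsilon$ for all small $\epsilon$. Hence $y\cdot\rho=0$ and $\beta\cdot\zeta=y\cdot\xi$, so that $I_\Gamma=I(b)$.

**Initialization.** Fix $\alpha\in(0,I_\Gamma)$. Choose $\delta\in(0,1/4)$, which may be arbitrarily small, and $\alpha'$ with
$$\alpha<(1-\delta)\alpha',\qquad \alpha'<(1-4\delta)I_\Gamma.$$
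Choose a nonempty finite set $\mathcal B\subset\mathbb R_+^N\setminus\{0\}$ such that the convex hull of $\mathcal B\cup\{0\}$ contains the energy part of every $y\in\mathcal Y$, and
$$\alpha'\,\mathbb E(\beta\cdot\zeta)^2\le2(1-4\delta)\,\beta\cdot b\qquad\forall\beta\in\mathcal B.\tag{7}$$
Such a set exists. The inequality in (7) is strict at each nonzero energy part, and it holds near zero in $\mathbb R_+^N$. We may therefore take the nonzero vertices of the cubes of a fine grid on $\mathbb R_+^N$ that meet the energy parts.

With constants $m_0,k_0,C_1$ to be fixed in Appendix C, put
$$m=\lceil m_0\epsilon^{-2}\rceil,\qquad T_s=\lceil\epsilon^{-2-\alpha}\rceil,\qquad\kappa=\delta c_0\epsilon/\sqrt d,$$
$$\psi(x)=\begin{cases}\displaystyle\max_{\beta\in\mathcal B}\frac{\beta\cdot x-(1-3\delta)}{\beta\cdot b},&|x|\le k_0,\\[2mm] |x|/\min_nb_n,&|x|>k_0.\end{cases}$$

Let $D$ be the diagonal matrix with entries $\hat K\ell^2$ on the data coordinates and $1/(\epsilon\ell^2)$ on the battery coordinates. By John's theorem [22], there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset D^{-1}\mathcal S_\epsilon\subset\sqrt d\,\mathcal E$. Let $a_1,\dots,a_d$ be its orthonormal axes and $r_1,\dots,r_d$ its semi-axis lengths.

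RBCW runs in cycles, each consisting of a recharge phase and a service phase. The batteries always store as much energy as fits.

**Recharge phase.** No data is sent. The E-AP uses a fixed randomized choice of beams that gives every node positive mean energy. The phase ends when each node $n$ has received $b_n\ell/\epsilon$ during it, so all batteries are full.

The service phase then starts. Its slots are numbered from $t=0$ and grouped into frames $j=0,1,\dots$ of $m$ slots. In every slot the controller computes $\xi(t)$, whether or not it applies the reference rule.

**Battery balancing in slot $t$.** Let $Z_j$ be the sum of $\zeta(t)$ over frame $j$, and let $\gamma_j=m\epsilon\,\psi(Z_j/(m\epsilon))$. Set $v(t)=0$ in frame $0$, and
$$v(t)=(\gamma_jb-Z_j)/m\quad\text{in frame }j+1.\tag{8}$$

**Queue regulation in slot $t$.** The controller keeps an error vector $e(t)$, with $e(0)=0$, and sets
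$$u(t)=-\frac{\delta}{\sqrt d}\,D\sum_{i=1}^d\operatorname{sgn}\big(a_i\cdot D^{-1}e(t)\big)\,r_ia_i\ \in\ \delta\mathcal S_\epsilon.\tag{9}$$

**Action and update in slot $t$.** The controller applies a rule whose flow $F(t)$ has conditional mean
$$\epsilon\lambda+(0,v(t))+u(t)-\kappa\mathbf 1.\tag{10}$$
The vector $r$ of this rule is used only for bookkeeping. The error is updated as
$$e(t+1)=e(t)+F(t)-\epsilon A(t)+\kappa\mathbf 1-(0,\zeta(t)+v(t)).\tag{11}$$

**Stopping.** The service phase ends at the first time $\tau$ at which $\tau=T_s$ or one of the following holds:

- (S1) $|D^{-1}e(\tau)|>C_1\ell$.
- (S2) The sum of $\zeta$ over an elapsed initial segment of a frame, possibly the whole frame, has norm above $\ell^{2/3}/\epsilon$.
- (S3) The sum of $\gamma_j$ over some consecutive completed frames exceeds $(1-\delta)\ell/\epsilon$.

### A. Discussion on the Proposed Control Policy

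Rule (8) replaces the random deficit $Z_j$ by a multiple of $b$, and $\psi$ selects nearly the smallest multiple that all bottlenecks permit. The $N$ batteries then behave as one, and their common level is a scalar random walk with steps $\gamma_j$. This is why several bottlenecks give the same exponent as the worst of them alone.

The walk takes about $\epsilon^{-2-I(b)}$ slots to exhaust the batteries. Up to logarithms, each recharge leaves a backlog $1/\epsilon$, which the slack $\kappa$ clears in $\epsilon^{-2}$ slots. The resulting time average is about $\epsilon^{I(b)-1}$.

### B. Performance Analysis of the Proposed Control Policy

**Lemma 3.** In every slot $t<\tau$:

1. The mean (10) is attained by a rule with $|F(t)|\le C$ that uses the reference action with probability at least $1-3\delta$.
2. The battery constraint (3) holds.

Moreover, there is $H\le C\hat K\ell^3$ such that, for all $t\le\tau$,
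$$U_i(t)\le[U_i(0)-\kappa t]^++H.\tag{12}$$

*Proof.* See Appendix B.

**Lemma 4.** The constants $m_0,k_0,C_1$ can be chosen so that $\Pr\{\tau=T_s\}\ge1/2$.

*Proof.* See Appendix C.

**Theorem 1.** Fix $b>0$ and $\delta_0>0$.

1. If the network is convertible, then for every $\alpha<I(b)$, RBCW can be tuned to achieve
$$Q\le C\big(K(\epsilon)\ell^3+\epsilon^{\alpha-1}\big).$$
2. In every network, RBCW can be tuned to achieve $Q\le C\ell^3/\epsilon$.

In both cases, the average E-AP energy is at most $E^{\rm opt}+\delta_0$.

*Proof.* See Appendix D.

## IV. Limits on Data Backlog and Energy

The following bounds do not require convertibility.

**Theorem 2.** Consider any controller with $Q<\infty$, including one that knows all future channels and arrivals.

1. For any battery capacities, finite or not, $1+Q\ge cK(\epsilon)$.
2. Under (3), $Q\ge c\,\epsilon^{I(b)-1}$.
3. If $B_n(t)\le C_2\sum_iU_i(t)$ for all $n,t$ and a constant $C_2$, then $Q\ge c/\epsilon$, for any battery capacities.
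4. The average E-AP energy is at least $E^{\rm opt}-o(1)$ as $\epsilon\to0$.

The constants and the $o(1)$ term are uniform over controllers, except that $c$ in part 3 depends on $C_2$. The bounds hold from any fixed initial state.

*Proof.* See Appendix E.

By [1, Lemma 2], EECW keeps the energy of each node below a fixed multiple of its backlog, and this multiple does not depend on $V$. Part 3 therefore applies to EECW. To break the $1/\epsilon$ law, a controller must hold energy for data that has not yet arrived.

## V. The Optimal Exponent and Battery Sizing

We say that the network has *neutral noise* if some $z\in\operatorname{span}\mathcal Y$ has $z_B=0$ and $\sigma(z)>0$. Such a combination of bottlenecks fluctuates, and no battery enters it.

For $p\ge0$, let $g(p)=\min_{v\in\mathcal F}p\cdot v$. On $\mathcal P=\{p\ge0:\ p\cdot\lambda=1\}$, this is the dual function of the capacity problem. It is nonpositive there and vanishes exactly on $\mathcal Y$. The growth conditions below are analogues of the locally smooth condition of [8].

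**Lemma 5.** The network is convertible in each of the following cases.

1. There is no neutral noise, and the sets of channel states, beams and link power vectors are finite. In this case $K(\epsilon)=O(1)$.
2. There is no neutral noise, and $-g(p)\ge c\operatorname{dist}(p,\mathcal Y)^2$ for $p\in\mathcal P$ near $\mathcal Y$.
3. Active links do not interfere, their powers are separately adjustable between zero and a peak, and their rates are proportional to $\ln(1+\text{power}\times\text{gain})$ with bounded gains. Also, each link–stream pair used by the reference rule is used below the peak power with positive probability.

**Theorem 3.** Fix $b>0$. If the network is convertible, then
$$cK(\epsilon)\le1+Q^\star(\epsilon,\infty)\le CK(\epsilon)\ell^3,$$
and the law (1) holds. Furthermore, the exponent
$$\mathsf a(b)=\lim_{\epsilon\to0}\frac{\ln(1+Q^\star(\epsilon,b))}{\ln(1/\epsilon)}$$
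exists in the following cases.

1. If there is neutral noise, then $\mathsf a(b)=1$.
2. If there is no neutral noise and the model is finite as in Lemma 5(1), then $\mathsf a(b)=[1-I(b)]^+$. When $I(b)>1$, we have $Q^\star(\epsilon,b)=O(\ell^3)$.
3. If there is no neutral noise and $-g(p)$ lies between two positive multiples of $\operatorname{dist}(p,\mathcal Y)^2$ for $p\in\mathcal P$ near $\mathcal Y$, then $\mathsf a(b)=\max\{1/2,\,1-I(b)\}$.

All statements remain true if non-causal controllers are allowed.

*Proof of Lemma 5 and Theorem 3.* See Appendix F.

Cases 1 and 2 cover every finite model. The floor $1/2$ in case 3 is the counterpart of the square-root law of [6].

Theorem 3 gives a sizing rule. Take a target exponent $a_0<1$, with $a_0\ge0$ in case 2 and $a_0\ge1/2$ in case 3. Then $\mathsf a(b)\le a_0$ if and only if
$$\beta\cdot b\ \ge\ \tfrac12(1-a_0)\,\sigma^2(y)\qquad\forall y\in\mathcal Y.\tag{13}$$
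These constraints are linear in $b$. Since $\sigma^2$ is convex, only the extreme points of $\mathcal Y$ need to be checked. With one bottleneck, the total capacity approaches its infimum when nearly all of it is placed at the node with the highest energy price. That battery then reduces the backlog of every stream.

## VI. Examples

**A wide beam.** Let $N$ nodes send directly to a sink that needs no energy. One node transmits at a time, with unit rate and unit power. A charging slot gives one unit of energy to every node. The arrivals $A_n$ are independent, with mean $1/(N+1)$ and variance $\nu>0$.

All transmission and charging actions are needed at capacity, so (5) gives $\eta_n-\beta_n=\sum_k\beta_k=1$. There are $N$ extreme prices, in which $\beta$ is a coordinate vector and $\sigma^2=(N+3)\nu$. Their energy parts are linearly independent, so there is no neutral noise. Hence
$$\mathsf a(b)=\left[1-\frac{2\min_nb_n}{(N+3)\nu}\right]^+.$$

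**Narrow beams.** Suppose instead that a charging slot gives $N$ units to one chosen node. The same arrival vector is on the boundary, but the price is now unique, with $\beta_n=1/N$ and $\eta_n=1+1/N$. Hence
$$\mathsf a(b)=\left[1-\frac{2\sum_nb_n}{(N+1)^2\nu}\right]^+.$$
With the wide beam, the smallest battery determines the exponent. With narrow beams, only the total matters.

**Continuous fading.** Take one node with unit rate and unit power, whose harvest in a charging slot is uniform on $[0,4/3]$. The capacity is $\lambda=1/2$, and $y=(2,6/5)$. Near $\beta=6/5$,
$$g(2,\beta)=\beta-1-\frac{(7\beta-6)^2}{24\beta},$$
which has a nondegenerate maximum there. With arrival variance $\nu>0$, (5) gives $\sigma^2=4\nu+1/15$. Hence
$$\mathsf a(b)=\max\left\{\frac12,\ 1-\frac{36b}{60\nu+1}\right\}.$$

## VII. Conclusion

We determined how the backlog exponent near capacity depends on the battery sizes, for all convertible networks and all finite models within the setting of Section II. In a convertible network, batteries of order $\epsilon^{-1}\ln(1/\epsilon)$ lower the exponent linearly until it reaches its value for unlimited batteries. Knowledge of the future does not lower it further.

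The results are asymptotic for a fixed network, and RBCW uses the channel and arrival statistics. For networks that are not convertible and have no neutral noise, Theorems 1 and 2 give bounds that need not match.

## Appendix A: Proof of Lemmas 1 and 2

**Lemma 1, part 1.** Idling shows that $\lambda\in\mathcal F$. If $\lambda$ were a boundary point, some $y=(\eta,\beta)\ne0$ would satisfy $y\cdot(v-\lambda)\ge0$ on $\mathcal F$. Since $\mathcal F$ is closed upward, $y\ge0$. Charging alone then forces $\beta=0$. Sending one stream over one link shows that $\eta$ does not decrease along that link, where a destination has price zero. Every queue has a path to its destination, so $\eta=0$, a contradiction.

Thus $\mathcal F$ contains a ball of some radius $c_0$ about $\lambda$. By convexity and $0\in\mathcal F$, it contains the ball of radius $c_0\epsilon$ about $\epsilon\lambda$. Finally, $\mathcal S_\epsilon$ is uniformly bounded because $\mathcal F$ is bounded below in each coordinate.

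**Part 2.** Zero is a boundary point of $\mathcal F$, so some $y\ne0$ is nonnegative on $\mathcal F$. Each such $y$ satisfies $y\ge0$ and $y\cdot\lambda\ge c_0|y|$. This gives the stated properties of $\mathcal Y$. For $v\in\mathcal S_\epsilon$ we have $y\cdot(\epsilon\lambda-v)\ge0$, so $h(y)\le\epsilon$.

The left side of (5) is at least the right side and has mean zero. The right side has nonnegative mean, because it is the priced flow of a rule. Hence they agree almost surely. Independence then gives $\sigma^2(y)\ge\operatorname{Var}(\eta\cdot A)$, which is positive because $\eta\cdot\lambda=1$.

**Part 3.** By the bipolar theorem, the closed cone generated by $\mathcal F$ is $\{p:\ y\cdot p\ge0\ \forall y\in\mathcal Y\}$. Its interior is the increasing union of the sets $t\operatorname{int}\mathcal F$, and it contains the given compact set. Cover that set by finitely many cubes in the interior, and take the convex hull of their vertices. ∎

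**Lemma 2.** For an event $G$, let $p=\mathbb E[1_G(F-\xi)]$. This is the mean of the admissible flow that equals $F$ on $G$ and $\xi$ elsewhere, so $p\in\mathcal F$. Using the complement of $G$ gives $\mathbb EF-p\in\mathcal F$, and hence $\epsilon\lambda+v-p\in\mathcal F$. Adding $k\epsilon\lambda-v\in k\mathcal F$ yields
$$(k+1)\epsilon\lambda-p\in(k+1)\mathcal F.$$
Also, $(k+1)\epsilon\lambda+p\in\mathcal F\subset(k+1)\mathcal F$. Thus $p\in(k+1)\mathcal S_\epsilon$ and $|z\cdot p|\le(k+1)h(z)$. Apply this to $G=\{z\cdot(F-\xi)>0\}$ and to its complement. ∎

## Appendix B: Proof of Lemma 3

From the definition of $\psi$, we have $|\gamma_j|\le C(1/\epsilon+|Z_j|)$. Before stopping, (S2) therefore gives
$$|Z_j|+|\gamma_j|\le C\ell^{2/3}/\epsilon,\qquad|v(t)|\le C\epsilon\ell^{2/3}.\tag{14}$$

**First claim.** Write (10) as the sum of
$$(1-2\delta)\epsilon\lambda+(0,v(t)),\qquad\delta\epsilon\lambda+u(t),\qquad\delta\epsilon\lambda-\kappa\mathbf 1.$$
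The last two lie in $\delta\mathcal F$, by (9) and Lemma 1(1).

The first vector is nonnegative in frame $0$. In frame $j+1$ it equals $\epsilon p$, where
$$p=(1-2\delta)\lambda+(0,\psi(x)b-x),\qquad x=Z_j/(m\epsilon).$$
If $|x|>k_0$, then $p\ge0$. Nonnegative vectors belong to $\delta\mathcal F$.

If $|x|\le k_0$, then $\beta\cdot(\psi(x)b-x)\ge-(1-3\delta)$ on $\mathcal B\cup\{0\}$, and thus on its convex hull. So $y\cdot p\ge\delta$ for all $y\in\mathcal Y$. These vectors $p$ form a compact set that does not depend on $\epsilon$. Lemma 1(3) gives $\epsilon p\in\delta\mathcal F$ for small $\epsilon$.

Each of the three vectors is thus $\delta$ times the mean of a rule. Use each of these rules with probability $\delta$, and the reference rule otherwise. Their means are bounded, so their constants $r$ are bounded. For given $\epsilon$, all are mixtures of finitely many rules with an added nonnegative constant, so the choice can be made measurably.

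**Second claim.** Let $Y(t)=\sum_{s<t}(\zeta(s)+v(s))$. For $t<\tau$ in frame $j$, relations (8), (14) and (S2) give
$$Y(t)=(\gamma_0+\dots+\gamma_{j-1})\,b+O(\ell^{2/3}/\epsilon).$$
By (S1), $|e_B(t)|\le C/(\epsilon\ell)$. Summing (11) and using (S3), we obtain for $t'\le t<\tau$
$$\sum_{s=t'}^{t-1}F_B(s)\le(1-\delta)\frac{\ell}{\epsilon}\,b+C\frac{\ell^{2/3}}{\epsilon}\mathbf 1.\tag{15}$$
The deficit $\Delta=b\ell/\epsilon-B$ starts at zero and satisfies $\Delta(t+1)\le[\Delta(t)+F_B(t)]^+$. It is therefore bounded by the right side of (15). Hence $B_n(t)\ge\delta b_n\ell/(2\epsilon)$, which exceeds the largest expenditure in one slot. By induction on $t$, every selected action is feasible.

**Bound (12).** From (2),
$$U_i(t+1)\le\max\{U_i(t)+F_i(t)-\epsilon A_i(t),\ C\}.$$
By (11), $F_i(t)-\epsilon A_i(t)=e_i(t+1)-e_i(t)-\kappa$. By (S1) and the bounded increments of $e$, we have $|e_i(t)|\le C\hat K\ell^3$ for $t\le\tau$. Iterating the inequality proves (12). ∎

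## Appendix C: Proof of Lemma 4

We show that each stopping condition has probability $o(1)$. For (S2) and (S3), extend $\zeta(t)$ beyond $\tau$ as an i.i.d. sequence.

**Condition (S3).** Put $t_\beta=\alpha'/(\beta\cdot b)$. On the event $|Z_j|\le k_0m\epsilon$,
$$e^{\alpha'\epsilon\gamma_j}\le\sum_{\beta\in\mathcal B}\exp\Big(t_\beta\big[\epsilon\,\beta\cdot Z_j-(1-3\delta)m\epsilon^2\big]\Big).$$
Since $\zeta$ is bounded with mean zero, the expectation of the right side converges, as $\epsilon\to0$, to
$$\sum_{\beta\in\mathcal B}\exp\Big(\tfrac12m_0t_\beta^2\,\mathbb E(\beta\cdot\zeta)^2-(1-3\delta)m_0t_\beta\Big)\le\sum_{\beta\in\mathcal B}e^{-\delta m_0t_\beta}.$$
The inequality follows from (7). Fix $m_0$ so that the last sum is at most $1/3$.

On the complementary event, $\epsilon\gamma_j=\epsilon|Z_j|/\min_nb_n$ and $\epsilon|Z_j|>k_0m_0$. By Hoeffding's inequality, each exponential moment of $\epsilon|Z_j|$ is bounded uniformly in $\epsilon$. We can therefore fix $k_0$ so that this event contributes at most $1/3$ to the expectation.

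It follows that $\mathbb Ee^{\alpha'\epsilon\gamma_j}\le1$. The $\gamma_j$ are i.i.d., so the maximal inequality for nonnegative supermartingales applies. From a given starting frame, their partial sums exceed $(1-\delta)\ell/\epsilon$ with probability at most $\epsilon^{(1-\delta)\alpha'}$. There are $O(\epsilon^{-\alpha})$ starting frames, and $\alpha<(1-\delta)\alpha'$.

**Condition (S2).** Hoeffding's inequality and a union bound give probability at most $CT_s\exp(-c\ell^{4/3})=o(1)$.

**Condition (S1).** We first prove that
$$\mathbb E(z\cdot\rho)^2\le C\,h(z)\,|Dz|\qquad\forall z.\tag{16}$$
If $\Gamma=0$ and $\hat K=1/\epsilon$, the left side is at most $C|z_U|^2\le Ch(z)|z_U|/\epsilon$, by Lemma 1(1).

In the convertible case, denote the left side by $s^2$, and write $K=K(\epsilon)$. From (6), $s\le Ch(z)/\sqrt\epsilon$. Since $h((z_U,0))\le h(z)+C|z_B|$, the definition of $K$ gives
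$$s^2\le2\sigma^2((z_U,0))+C|z_B|^2\le2K|z_U|h(z)+CK|z_U||z_B|+C|z_B|^2.$$
If $s^2\le4K|z_U|h(z)$, then (16) holds. Otherwise $s\le C\big(\sqrt{K|z_U||z_B|}+|z_B|\big)$. Multiplying the two bounds on $s$ gives
$$s^2\le Ch(z)\left(\sqrt{\frac{K|z_U||z_B|}{\epsilon}}+\frac{|z_B|}{\sqrt\epsilon}\right)\le Ch(z)\left(K\ell^2|z_U|+\frac{|z_B|}{\epsilon\ell^2}\right).$$
The last step uses the arithmetic–geometric mean inequality and $\sqrt\epsilon\,\ell^2\le1$. This proves (16).

Now condition on the past at a time $t<\tau$. By (11),
$$e(t+1)-e(t)=(F-\xi)+\rho-\epsilon A+\kappa\mathbf 1-(0,v),$$
and by (10) this increment has mean $u(t)$. By (14) and Lemma 1(1), Lemma 2 applies to $F$ with $k=C\ell$. Since $F-\xi$ is bounded,
$$\mathbb E\big(z\cdot(F-\xi)\big)^2\le C\ell|z|h(z)\le Ch(z)|Dz|.$$
The term $\epsilon A$ obeys the same bound. With (16), we conclude that
$$\operatorname{Var}\big(z\cdot(e(t+1)-e(t))\big)\le Ch(z)|Dz|.\tag{17}$$

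Let $x_i(t)=a_i\cdot D^{-1}e(t)$, and take $z=D^{-1}a_i$ in (17). Then $|Dz|=1$ and $h(z)\le\sqrt d\,r_i$, where $r_i\le C$. The increments of $x_i$ are therefore bounded by $C$ and have conditional second moment at most $Cr_i$. By (9), their conditional mean is $-\delta r_i\operatorname{sgn}(x_i)/\sqrt d$.

Using $e^w\le1+w+w^2$ for $|w|\le1$, we find a constant $\theta>0$ for which $e^{\theta x_i}$ is a supermartingale while $x_i>0$. The same holds for $e^{-\theta x_i}$ while $x_i<0$. Each excursion of constant sign starts within $C$ of zero. The maximal inequality and a union bound over starting times give
$$\Pr\Big\{\max_{t\le\tau}|x_i(t)|>C+w\Big\}\le2T_se^{-\theta w}.$$
Neither $C$ nor $\theta$ depends on $C_1$, and $\ln T_s=O(\ell)$. Hence (S1) has probability $o(1)$ when $C_1$ is large. ∎

## Appendix D: Proof of Theorem 1

Let $G_j$ and $\tau_j$ be the lengths of the two phases of cycle $j$. The decisions within a cycle do not depend on earlier cycles, so the pairs $(G_j,\tau_j)$ are i.i.d. Hoeffding's inequality gives $\mathbb EG_j^2\le C(\ell/\epsilon)^2$.

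Let $A_{\max}\ge1$ bound the arrivals, and put $W_j=H+A_{\max}G_j$. Lemma 1(1) gives $K(\epsilon)\le C/\epsilon$. Hence $\mathbb EW_j^2\le\bar W^2$ for $\bar W=C\ell^3/\epsilon$. Define
$$R_0=0,\qquad R_j=[R_{j-1}+W_j-\kappa\tau_j]^+.$$
By (12) and induction, each backlog is at most:

- $R_{j-1}+W_j$ during recharge phase $j$;
- $[R_{j-1}+W_j-\kappa t]^++H$ at time $t$ of service phase $j$.

For small $\epsilon$ we have $\kappa T_s\ge4\bar W$. Thus $R_j$ is dominated by the reflected random walk with steps $W_j-4\bar W\,1\{\tau_j=T_s\}$. By Lemma 4, these steps have mean at most $-\bar W$, and their second moment is at most $17\bar W^2$. Kingman's bound [23] states that the mean of such a walk, started at zero, is at most the second moment of a step divided by twice the absolute value of its mean. So $\mathbb ER_j\le9\bar W$.

For each queue, the sum of $[U_i-H]^+$ over cycle $j$ is at most
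$$(G_j+1)(R_{j-1}+W_j)+\frac{(R_{j-1}+W_j)^2-R_j^2}{2\kappa}.$$
The squares $R_j^2$ telescope, and $R_{j-1}$ is independent of $G_j$. The expected total over $J$ cycles is therefore at most $CJ\bar W^2/\kappa$.

Take $J=\lceil4T/T_s\rceil$. By Lemma 4 and Hoeffding's inequality, $J$ cycles cover the first $T$ slots except with probability at most $e^{-cJ}$. The total backlog over these slots is always at most $CT^2$, so the exception is negligible as $T\to\infty$. We obtain
$$Q\le C\left(H+\frac{\bar W^2}{\kappa T_s}\right)\le C\big(\hat K\ell^3+\ell^6\epsilon^{\alpha-1}\big).$$
With $\hat K=1/\epsilon$, this proves part 2. For part 1, run the controller with a slightly larger positive $\alpha<I(b)$, which absorbs the factor $\ell^6$.

The same counting shows that the recharge phases occupy an expected fraction at most $C\,\mathbb EG_j/T_s=o(1)$ of the slots. In a service slot, the conditional mean E-AP energy is at most $E^{\rm opt}+3\delta P$. Choosing $\delta$ small proves the energy bound. ∎

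## Appendix E: Proof of Theorem 2

Since $Q<\infty$, the sequence $\mathbb E|U(T)|$ is bounded along a subsequence. We let $T\to\infty$ along it. By (4), the vector
$$F(t)=X(t+1)-X(t)+\epsilon A(t),$$
evaluated at an independent uniform time $t<T$, is an admissible flow. As $B(T)\ge0$, its mean is at most $\epsilon\lambda+O(1/T)\mathbf 1$.

**Part 4.** Letting $T\to\infty$ gives a rule with mean at most $\epsilon\lambda$ whose energy is at most the average energy of the controller. By compactness, the least energy of such rules has lower limit at least $E^{\rm opt}$ as $\epsilon\to0$.

**Parts 1 and 3.** For large $T$, Lemma 2 with $k=1$ gives
$$\frac1T\sum_{t<T}\mathbb E|z\cdot(F(t)-\xi(t))|\le4h(z).\tag{18}$$
Fix $z$ with $\sigma(z)>0$. Let $q$ be the upper limit of the time average of $\mathbb E|z\cdot X(t)|$, and suppose that $q<\infty$.

Let $S_k$ be a sum of $k$ independent copies of $z\cdot\xi$. Sum the identity
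$$\xi(t)=X(t+1)-X(t)+\epsilon A(t)-(F(t)-\xi(t))$$
over $k$ consecutive slots, and average over the starting slot. Using (18) and $\epsilon|z\cdot A|\le Ch(z)$, we get
$$\mathbb E|S_k|\le2q+Ck\,h(z).$$

On the other hand, $\mathbb ES_k^4\le3k^2\sigma^4(z)+Ck\sigma^2(z)|z|^2$. Hölder's inequality gives $\mathbb E|S_k|\ge(\mathbb ES_k^2)^{3/2}/(\mathbb ES_k^4)^{1/2}$, which is at least $\sigma(z)\sqrt k/2$ once $k\sigma^2(z)\ge C|z|^2$. So, for every $k\ge1$,
$$\tfrac12\sigma(z)\sqrt k\le w+Ck\,h(z),\qquad w=2q+C|z|.$$
Enlarge the constant so that $w\ge\sigma(z)$, and choose $k=\lceil16w^2/\sigma^2(z)\rceil$. Then $w\le Ck\,h(z)$, which gives
$$\sigma^2(z)\le C\,h(z)\,(q+|z|).\tag{19}$$

If $z_B=0$, then $q\le|z|Q$, and (19) proves part 1. For part 3, take $z=y\in\mathcal Y$. The hypothesis gives $q\le CQ$, while $h(y)\le\epsilon$ and $\sigma(y)>0$. Hence $Q\ge c/\epsilon$.

**Part 2.** Let $y$ attain the minimum defining $I(b)$, and put
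$$\Omega(t)=\eta\cdot U(t)+\beta\cdot(b\ell/\epsilon-B(t))\ge0.$$
By (4) and (5), on almost every sample path,
$$\Omega(t+1)-\Omega(t)\ge\chi(t):=y\cdot\xi(t)-\epsilon\,\eta\cdot A(t).$$
Consequently, $\Omega(t)\ge\max_{t'\le t}\sum_{s=t'}^{t-1}\chi(s)$.

The variables $\chi(t)$ are bounded and i.i.d., with mean $-\epsilon$ and variance $\sigma^2(y)+O(\epsilon)$. By time reversal, the last maximum increases in distribution to the all-time maximum $\Psi$ of their random walk.

The positive root of $\mathbb Ee^{\theta\chi}=1$ is $\theta=2\epsilon/\sigma^2(y)+O(\epsilon^2)$, by Taylor expansion. Optional stopping at the first passage above $x\ge0$, where the overshoot is at most $C$, gives
$$\Pr\{\Psi>x\}\ge e^{-\theta(x+C)}.$$
Since $\eta\cdot U\ge[\Omega-\beta\cdot b\,\ell/\epsilon]^+$, integrating this tail gives
$$Q\ge c\,\theta^{-1}\exp\big(-\theta(\beta\cdot b\,\ell/\epsilon+C)\big)\ge c\,\epsilon^{-1}e^{-I(b)\ell-O(\epsilon\ell)}\ge c\,\epsilon^{I(b)-1}.\qquad∎$$

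## Appendix F: Proof of Lemma 5 and Theorem 3

**Lemma 5.** It suffices to find a subspace $\mathcal L$ with two properties:

- (a) $\xi_U$ lies almost surely in the projection of $\mathcal L$ on the data coordinates.
- (b) $v+C|v|^2\lambda\in\mathcal F$ for all small $v\in\mathcal L$.

Indeed, a linear right inverse of the projection gives $\Gamma$ with $(\xi_U,\Gamma\xi_U)\in\mathcal L$, and (b) then implies (6).

In cases 1 and 2, take $\mathcal L=\mathcal Y^\perp$. A data vector $z_U$ is orthogonal to the projection of $\mathcal L$ exactly when $(z_U,0)\in\operatorname{span}\mathcal Y$. So (a) is equivalent to the absence of neutral noise.

*Case 1.* Here $\mathcal F$ is a polyhedron. Near zero it agrees with the cone it generates, which contains $\mathcal L$. Thus (b) holds without the quadratic term, and $c\rho\in\mathcal S_\epsilon$ for a fixed $c$. For $z_B=0$, this gives $\sigma(z)\le Ch(z)$, so $K(\epsilon)=O(1)$.

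*Case 2.* Write $\Delta=\operatorname{dist}(p,\mathcal Y)$. Convexity of $-g$ extends the hypothesis to $-g(p)\ge c\min\{\Delta^2,\Delta\}$ on all of $\mathcal P$. For small $v\in\mathcal L$ and a large constant $C$,
$$p\cdot(v+C|v|^2\lambda)\ge-\Delta|v|+C|v|^2\ge-c\min\{\Delta^2,\Delta\}\ge g(p).$$
Homogeneity and continuity extend the outer inequality to all $p\ge0$. The separation theorem then gives (b).

*Case 3.* For each used link–stream pair, choose an event of positive probability on which its carried data, its power and its distance from the peak power are bounded away from zero. On this event, change the power by $t$ and assign the change in rate to that stream.

For small $|t|$, the resulting mean flow is $tw+O(t^2)\in\mathcal F$. The data part of $w$ is a positive multiple of the incidence vector of the pair. Since $\mathcal F$ contains the ball of radius $c_0Ct^2$ about $Ct^2\lambda$, averaging with a point of this ball cancels the remainder. This gives $(tw+Ct^2\lambda)/2\in\mathcal F$. By convexity, (b) holds on the span $\mathcal L$ of the vectors $w$.

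The reference rule has mean zero, so each source has a path of used links to its destination. The used incidence vectors therefore span both the arrivals and the data flows of this rule. They also span its constant $r_U$, which is minus the mean of their sum. This proves (a). ∎

**Theorem 3.** Under convertibility, $I(b)=I_\Gamma>0$, and $I$ is positively homogeneous. Apply Theorem 1 to a multiple of $b$ whose exponent exceeds one. This gives $1+Q^\star(\epsilon,\infty)\le CK(\epsilon)\ell^3$, and Theorem 2(1) gives the lower bound. Combining Theorem 2(1)–(2) with Theorem 1(1), and letting $\alpha\uparrow I(b)$, proves (1).

In case 1, let $z$ witness the neutral noise. It is a fixed linear combination of points of $\mathcal Y$, so $h(z)\le C\epsilon$ and $K(\epsilon)\ge c/\epsilon$. Theorems 2(1) and 1(2) give $\mathsf a(b)=1$.

Case 2 follows from Lemma 5(1), the law (1) and Theorem 1(1).

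In case 3, the network is convertible by Lemma 5(2). For $z_B=0$, (6) gives $\sigma(z)\le Ch(z)/\sqrt\epsilon$, so $K(\epsilon)\le C/\sqrt\epsilon$.

For the reverse bound, fix $y\in\mathcal Y$ and let $z$ be the coordinate vector of a source queue with a positive price. Then $\sigma(z)>0$, because the arrivals are independent of the reference action and the channels. The vector $p=y-\sqrt\epsilon\,z$ is nonnegative. The upper bound on $-g$ and homogeneity give $g(p)\ge-C\epsilon$. For $v\in\mathcal S_\epsilon$, it follows that
$$-C\epsilon\le p\cdot(\epsilon\lambda+v)\le2\epsilon-\sqrt\epsilon\,z\cdot v.$$
Hence $h(z)\le C\sqrt\epsilon$ and $K(\epsilon)\ge c/\sqrt\epsilon$. The law (1) now gives the exponent.

All upper bounds use a causal controller, and all lower bounds allow non-causal ones. This proves the last statement. ∎
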